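# Probabilistic Linear Explanations with Near-Optimal Relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic linear explanation accounts for a black-box prediction by a linear function that has at most $k$ nonzero weights and is exact at the explained instance. Koriche, Lagniez and Tran (2026) compute such explanations with relevance error within a factor $K(1+81k\cosh^2(\sigma/2))$ of the best fidelity error, plus an additive tolerance. Here $\sigma$ measures locality and $K=(1+e^{-\sigma})^k$. We strengthen this guarantee in three steps. First, a single projection lowers the factor to $K$, which is optimal for regression. Second, for classifiers, we lower it to an absolute constant, with optimal leading term $1+e^{-\sigma}$. Both explainers run in polynomial time and use $O(k\varepsilon^{-2}\log d)$ samples for $d$ features and tolerance $\varepsilon$, whatever $\sigma$. Third, for every model, we come within $\varepsilon$ of the optimal *relevance* error, in fixed-parameter time nearly linear in $d$. This takes $\widetilde O(k^2K\varepsilon^{-2}\log d)$ non-adaptive queries, and $\widetilde\Omega(K\varepsilon^{-2})$ queries are necessary.

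**Keywords:** Explainable Artificial Intelligence; Probabilistic Explanations; Sparse Linear Functions; Fourier Analysis; Query Complexity

## 1 Introduction

A person affected by an automated decision needs a reason that is short enough to read and reliable enough to act on. Probabilistic explanations meet both needs by giving a simple condition under which the prediction rarely changes. For classifiers, this condition usually fixes a few features (Wäldchen et al., 2021). Koriche et al. (2025, 2026) replace it by a sparse linear equation, which also makes sense for regression.

In their framework, we are given query access to a model $f:\{-1,+1\}^d\to[-1,+1]$, an instance $\boldsymbol x$, and a budget $k$. An *explanation* is a member of
$$\mathcal W=\{\boldsymbol w\in\mathbb R^d:\ \boldsymbol w\cdot\boldsymbol x=f(\boldsymbol x),\ \|\boldsymbol w\|_0\le k\}.$$
Neighbors of $\boldsymbol x$ follow the distribution $\mathcal D(\boldsymbol z)\propto\exp(-\frac\sigma2\|\boldsymbol z-\boldsymbol x\|_1)$, and the loss is $\ell(y,y')=\frac14(y-y')^2$. The goal is to minimize the *relevance error*:
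$$\mathsf R^*=\min_{\boldsymbol w\in\mathcal W}\mathsf R(\boldsymbol w),\qquad \mathsf R(\boldsymbol w)=\mathbb E[\ell(f(\boldsymbol z),f(\boldsymbol x))\mid \boldsymbol w\cdot\boldsymbol z=\boldsymbol w\cdot\boldsymbol x].\tag{P1}$$
Having shown that (P1) is $\mathsf{NP}^{\mathsf{PP}}$-hard, they turn to a surrogate, the *fidelity error*:
$$\mathsf F^*=\min_{\boldsymbol w\in\mathcal W}\mathsf F(\boldsymbol w),\qquad \mathsf F(\boldsymbol w)=\mathbb E[\ell(\boldsymbol w\cdot\boldsymbol z,f(\boldsymbol z))].\tag{P2}$$
Their end-to-end guarantee (Koriche et al., 2026, Theorem 3) states that Iterative Hard Thresholding (IHT) returns, with high probability, an explanation satisfying
$$\mathsf R(\boldsymbol w)\le K\Big(\big(1+81k\cosh^2(\sigma/2)\big)\widehat{\mathsf F}^*+\varepsilon\Big),\qquad K=(1+e^{-\sigma})^k.\tag{1}$$
Here $\widehat{\mathsf F}^*$ is the least empirical fidelity error over $\mathcal W\cap[-1,1]^d$.

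This bound loses in three places: the thresholding factor $1+81k\cosh^2(\sigma/2)$, the exponential factor $K$, and the use of fidelity as a benchmark. The last loss alone can make the bound vacuous.

**Example 1.** A bank accepts a file when two declarations agree, so that $f(\boldsymbol z)=z_1z_2$. Let $\boldsymbol x=\boldsymbol 1$, $\sigma=0$ and $k=2$. Weights $\frac12$ on the first two features give relevance error $0$. Yet weights $\frac12$ on *any* two features minimize fidelity, with value $\frac38$, and every other pair has relevance error $\frac12$.

We address the three losses in turn. The table omits constants and the dependence on the confidence level.

| Result | Bound on $\mathsf R(\boldsymbol w)$ | Evaluations of $f$ | Time |
|---|---|---|---|
| IHT | (1) | $(k^4+k^2\cosh^4\frac\sigma2)\,\varepsilon^{-2}\log d$ | polynomial |
| Theorem 3 | $K(\mathsf F^*+\varepsilon)$ | $k\,\varepsilon^{-2}\log d$ | polynomial |
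| Theorem 4 (classifiers) | $(1+e^{-\sigma})\mathsf F^*+O((\mathsf F^*)^{9/8})+\varepsilon$ | $k\,\varepsilon^{-2}\log d$ | polynomial |
| Theorem 5 | $\mathsf R^*+\varepsilon$ | $Q=k^2K\varepsilon^{-2}\log^2(2kK/\varepsilon)\log d$ | $Qd+(2^k/\varepsilon)^{O(k)}$ |

Our contributions are the following.

- We remove the thresholding factor from (1), with a sample size that is linear in $k$ and free of $\sigma$. The remaining factor $K$ is optimal for regression.
- For classifiers, we also remove the exponential factor, in polynomial time. The leading constant $1+e^{-\sigma}$ is optimal.
- We give an additive approximation scheme for (P1) itself, with no assumption on $f$. This is our main result, and it gives a fixed-parameter answer to the question of Koriche et al. (2026, Section 7) on optimizing relevance directly. Its query count is optimal in $K$ and $\varepsilon$ up to logarithms (Theorem 1). Under a standard hypothesis, the exponent of $1/\varepsilon$ in its running time cannot be $o(k)$ (Theorem 2).

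Section 2 discusses earlier work, and Section 3 sets up the problem and proves the lower bounds. Sections 4 to 6 present the three explainers. Section 7 lists open questions.

## 2 Related Work

### 2.1 Probabilistic Explanations

Deciding whether a small relevant feature subset exists is $\mathsf{NP}^{\mathsf{PP}}$-complete for circuits (Wäldchen et al., 2021). Fixed-parameter algorithms are known for transparent models such as decision trees, lists and sets (Ordyniak et al., 2026). For black boxes, Blanc et al. (2021) find precise subsets for most instances, of size polynomial in the average certificate complexity. Our guarantees hold at every instance and respect the budget $k$.

The work closest in method to Section 6 is that of Koriche and Bounia (2026). They find near-optimal *global* subset explanations by discarding features of small low-degree influence and searching among the rest, following Gopalan et al. (2008). We borrow this plan, together with their use of median-of-means estimates under biased distributions. Their objective is an average over instances, and for binary features their query bound is $\widetilde O(d\,4^k/\varepsilon^4)$. Our objective conditions on a rare hyperplane, whose shape can depend on features that have no influence on $f$.

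To reach a nearly optimal query count, we detect influential features through degree-one coefficients of random restrictions, as in De et al. (2019) and Iyer et al. (2021). We spread the queries over several precision scales using Levin's work investment strategy (see Goldreich, 2017, Chapter 8).

### 2.2 Linear Explanations

Local linear surrogates were popularized by LIME (Ribeiro et al., 2016). For sparse anchored surrogates, (1) is the best polynomial-time guarantee we know of that covers all $\sigma$. Koriche et al. (2026) also obtain the factor $K$ by mixed integer programming, with exponential worst-case time and a sample size quartic in $k$.

Section 4 combines two known facts. The best affine approximation of a function is given by its Fourier coefficients of degree at most one (Hammer and Holzman, 1992; O'Donnell, 2014, Chapter 8), and sparse projection onto a hyperplane of fixed coordinate sum is tractable (Kyrillidis et al., 2013).

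Section 5 relies on the rigidity of nearly affine Boolean functions, discovered by Friedgut et al. (2002) and made uniform in the bias by Filmus (2016). We prove the variant we need. The proof uses the familiar idea of squaring the affine part, a split into two independent sums as in Rubinstein and Safra (2015), and a bootstrapping step in the spirit of Jendrej et al. (2015).

## 3 Problem Formulation and Complexity

### 3.1 Notation

We write $[d]=\{1,\dots,d\}$, $\boldsymbol e_j$ for the standard basis vectors, and $\odot$ for the coordinate-wise product. For a random variable, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. Throughout, $1\le k\le d$, $\sigma\ge0$ and $\varepsilon,\delta\in(0,1]$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Arithmetic operations and coin flips have unit cost, and a query costs $O(d)$. A *sample* is a draw from $\mathcal D$ labeled by $f$.

Let $p=e^{-\sigma}/(1+e^{-\sigma})\le\frac12$ and $q=1-p$, so that $K=q^{-k}$. Under $\mathcal D$, the bits $b_j=\mathbb 1[z_j\ne x_j]$ are independent with mean $p$. Koriche et al. (2026) mention a convention in which the first feature is constant, but their definition of $\mathcal D$ and their proof of (1) treat all $d$ features as random. We do the same.

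Put $\chi_j=(b_j-p)/\sqrt{pq}$ and $\chi_T=\prod_{j\in T}\chi_j$. The functions $\chi_T$ form an orthonormal basis. For a function $\phi$ of $\boldsymbol b$, we write
$$\hat\phi(T)=\mathbb E[\phi\chi_T],\qquad \phi_S=\mathbb E[\phi\mid\boldsymbol b_S]=\sum_{T\subseteq S}\hat\phi(T)\chi_T.$$

### 3.2 Problem Formulation

From now on we represent $\boldsymbol w$ by its vector of contributions $\boldsymbol u=\boldsymbol w\odot\boldsymbol x$. An explanation is then a $k$-sparse vector with $\boldsymbol 1\cdot\boldsymbol u=f(\boldsymbol x)$. Define
$$h(\boldsymbol b)=\tfrac12(f(\boldsymbol x)-f(\boldsymbol z))\in[-1,1],\qquad g=h^2,\qquad A_{\boldsymbol u}=\{\boldsymbol b:\boldsymbol u\cdot\boldsymbol b=0\}.$$
Since $\boldsymbol w\cdot\boldsymbol z=f(\boldsymbol x)-2\boldsymbol u\cdot\boldsymbol b$, we have
$$\mathsf F(\boldsymbol u)=\mathbb E(h-\boldsymbol u\cdot\boldsymbol b)^2,\qquad\mathsf R(\boldsymbol u)=\mathbb E[g\mid A_{\boldsymbol u}].$$
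The event $A_{\boldsymbol u}$ occurs whenever $\boldsymbol b$ vanishes on the support of $\boldsymbol u$. Hence, as in Koriche et al. (2026, Lemma 4),
$$\mathbb P(A_{\boldsymbol u})\ge1/K\qquad\text{and}\qquad\mathsf R(\boldsymbol u)\le K\,\mathsf F(\boldsymbol u).\tag{2}$$
The explanation $f(\boldsymbol x)\boldsymbol e_1$ shows that $\mathsf F^*\le1$. We call $\boldsymbol u$ *$\varepsilon$-optimal* if $\mathsf R(\boldsymbol u)\le\mathsf R^*+\varepsilon$.

A *classifier* takes values in $\{-1,+1\}$. Negating both $f$ and $\boldsymbol u$ preserves the errors, so for classifiers we assume $f(\boldsymbol x)=1$. They then correspond to the $\{0,1\}$-valued functions $h=g$ with $h(\boldsymbol 0)=0$.

Three tools serve throughout. The first expresses fidelity through
$$\mu=\mathbb Eh,\qquad a_j=\hat h(\{j\}),\qquad W=\sum_{|T|\ge2}\hat h(T)^2.$$

**Lemma 1 (Fidelity Is a Distance).** *Every explanation satisfies*
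$$\mathsf F(\boldsymbol u)=(\mu-pf(\boldsymbol x))^2+W+\|\sqrt{pq}\,\boldsymbol u-\boldsymbol a\|_2^2.$$

*Proof.* Since $\boldsymbol 1\cdot\boldsymbol u=f(\boldsymbol x)$, we have $\boldsymbol u\cdot\boldsymbol b=pf(\boldsymbol x)+\sqrt{pq}\sum_ju_j\chi_j$. Apply Parseval's identity to $h-\boldsymbol u\cdot\boldsymbol b$. ∎

The second tool makes (P1) finite. The *pattern* of $\boldsymbol v\in\mathbb R^k$ is the set $\{\boldsymbol c\in\{0,1\}^k:\boldsymbol v\cdot\boldsymbol c=0\}$. On a fixed set of $k$ features, relevance depends only on the pattern.

**Lemma 2 (Patterns).** *There are at most $2^{k^2}$ patterns. In time $2^{O(k^2)}$ one can list vectors of sum $f(\boldsymbol x)$, one for each pattern that such a vector can have.*

*Proof.* A pattern is the intersection of its linear span with $\{0,1\}^k$, and this span is generated by a $k$-tuple of points of $\{0,1\}^k$. This gives the count.

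For each tuple, let $E$ be its span and let $\boldsymbol n_1,\dots,\boldsymbol n_r$ be a basis of $E^\perp$. Put $\boldsymbol v(t)=\sum_it^{i-1}\boldsymbol n_i$. For a point $\boldsymbol c\notin E$, the polynomial $\boldsymbol v(t)\cdot\boldsymbol c$ is nonzero and has fewer than $k$ roots. So some $t\in[k2^k]$, found by trial, gives a vector whose pattern is $E\cap\{0,1\}^k$.

A vector has sum zero exactly when its pattern contains $\boldsymbol 1$. If $f(\boldsymbol x)=0$, keep the vectors of sum zero. Otherwise keep the others and rescale them. Finally, discard repeated patterns. ∎

The third tool collects two standard estimates. The first is the median-of-means bound (see Lugosi and Mendelson, 2019).

**Lemma 3 (Estimation and Selection).** *Each of the following can be done with probability at least $1-\delta$.*

*(i) Estimate the mean of a random vector $\boldsymbol X\in\mathbb R^d$ with $\max_j\mathbb EX_j^2\le1$, within $\zeta\le1$ in every coordinate, from $O(\zeta^{-2}\log(2d/\delta))$ independent copies.*

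*(ii) Given $N$ explanations with $\mathbb P(A_{\boldsymbol u})\ge\beta$, select one whose relevance error is within $\varepsilon/2$ of the best of them, from $O(\beta^{-1}\varepsilon^{-2}\log(2N/\delta))$ samples.*

*Proof.* (i) By Chebyshev's inequality, the average of $\lceil4/\zeta^2\rceil$ copies of $X_j$ errs by more than $\zeta$ with probability at most $\frac14$. By Hoeffding's inequality, the median of $n$ such averages does so with probability at most $e^{-n/8}$. Take a union bound over $j$.

(ii) Out of $m$ samples, at least $\beta m/2$ fall in $A_{\boldsymbol u}$, except with probability $e^{-\beta m/8}$. In that case, the average of $g$ over them is within $\varepsilon/4$ of $\mathsf R(\boldsymbol u)$, except with probability $2e^{-\beta m\varepsilon^2/16}$. Take a union bound and return the explanation with the least average. ∎

### 3.3 Problem Complexity

The hardness theorem of Koriche et al. (2026) concerns exact solutions under the uniform distribution. We now ask what an $\varepsilon$-optimal solution must cost. The first answer is unconditional and covers every $\sigma$. Its proof hides a slightly favorable hyperplane inside a random classifier.

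**Theorem 1 (Query Lower Bound).** *Suppose that $K$ exceeds a sufficiently large absolute constant, that $\varepsilon\le1/32$, and that $d$ is large enough in terms of $k,\sigma,\varepsilon$. Any adaptive randomized algorithm that finds an $\varepsilon$-optimal explanation for every classifier with probability at least $2/3$ makes $\Omega\big(K/(\varepsilon^2\ln^{3/2}K)\big)$ queries in the worst case.*

*Proof.* *Step 1: a hidden hyperplane.* Let $\lambda=\ln K\ge pk$, and fix an odd integer $N\ge3$ between $K/(32\sqrt\lambda)$ and $K/(16\sqrt\lambda)$. Draw $v_1,\dots,v_k$ independently and uniformly from the integers in $(-N/2,N/2)$. Let $B_{\boldsymbol v}$ be the pattern of $\boldsymbol v$ with $\boldsymbol 0$ removed, and let $X=\mathbb P_{\boldsymbol b}(\boldsymbol b_{[k]}\in B_{\boldsymbol v})$.

A point $\boldsymbol c\in\{0,1\}^k$ with $s\ge1$ ones satisfies
$$\frac1{2N\sqrt s}\le\mathbb P_{\boldsymbol v}(\boldsymbol v\cdot\boldsymbol c=0)\le\frac1N.$$
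The upper bound follows by fixing all summands but one. For the lower bound, the law of $\boldsymbol v\cdot\boldsymbol c$ is a convolution of symmetric unimodal laws on $\mathbb Z$, so it peaks at $0$. Its variance is at most $sN^2/12$, so Chebyshev's inequality places mass at least $\frac34$ on at most $2N\sqrt{s/3}+1\le\frac32N\sqrt s$ integers.

With probability at least $\frac34-\frac1K\ge\frac12$, the point $\boldsymbol b_{[k]}$ has between $1$ and $4\lambda$ ones. Thus $\mathbb EX\ge1/(8N\sqrt\lambda)\ge2/K$.

Two distinct nonzero points of $\{0,1\}^k$ are linearly independent, so both lie in $B_{\boldsymbol v}$ with probability at most $N^{-2}$. Each point has mass at most $1/K$. Therefore $\mathbb EX^2\le N^{-2}+(NK)^{-1}\le2N^{-2}$, and the Paley–Zygmund inequality gives $\mathbb P(X\ge1/K)\ge1/(512\lambda)$.

For large $K$, the event that $X\ge1/K$ and $\boldsymbol 1\cdot\boldsymbol v\ne0$ thus has probability at least $1/(1024\lambda)$. Condition $\boldsymbol v$ on this event. Every fixed point now lies in $B_{\boldsymbol v}$ with probability at most
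$$\beta=1024\lambda/N=O(\lambda^{3/2}/K).$$

*Step 2: a random classifier.* Let $\gamma=8\varepsilon\le\frac14$. Set $g(\boldsymbol 0)=0$, and let the other values $g(\boldsymbol b)$ be independent bits with mean $\frac12-\gamma\,\mathbb 1[\boldsymbol b_{[k]}\in B_{\boldsymbol v}]$. Write $\pi(\boldsymbol u)=\mathbb P_{\boldsymbol b}(\boldsymbol b_{[k]}\in B_{\boldsymbol v}\mid A_{\boldsymbol u})$.

Each $\mathsf R(\boldsymbol u)$ is a weighted average of the values of $g$, with weights at most $Kq^d$. By Lemma 2, there are at most $d^k2^{k^2}$ events $A_{\boldsymbol u}$. For large $d$, Hoeffding's inequality and a union bound show that, with probability at least $0.99$,
$$\big|\mathsf R(\boldsymbol u)-\tfrac12+\gamma\pi(\boldsymbol u)\big|\le\varepsilon/2\quad\text{for all explanations }\boldsymbol u.$$
The explanation $\boldsymbol v/(\boldsymbol 1\cdot\boldsymbol v)$ has $\pi=X/(X+1/K)\ge\frac12$. Every $\varepsilon$-optimal explanation then has $\pi\ge\frac12-2\varepsilon/\gamma=\frac14$. So the output of the algorithm has $\pi\ge\frac14$ with probability above $0.6$.

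*Step 3: indistinguishability.* Consider the null experiment in which $\gamma$ is replaced by $0$. The queries and the output are now independent of $\boldsymbol v$. By Markov's inequality, the output has $\pi\ge\frac14$ with probability at most $4\beta\le0.1$. By Pinsker's inequality, the joint law of $\boldsymbol v$, the algorithm's coins and the answers in the null experiment has Kullback–Leibler divergence at least $\frac12$ relative to its law in Step 2.

We may assume that no query is repeated. By the chain rule, a query contributes $-\frac12\ln(1-4\gamma^2)\le4\gamma^2$ to this divergence if its first $k$ bits lie in $B_{\boldsymbol v}$, and nothing otherwise. In the null experiment, the first case has probability at most $\beta$. With $Q$ queries we obtain $4\gamma^2\beta Q\ge\frac12$, as claimed. ∎

The second answer concerns time. We use the randomized Exponential Time Hypothesis (rETH), which states that 3-SAT has no bounded-error algorithm subexponential in the number of variables. By the reduction of Chen et al. (2006), it rules out bounded-error algorithms for $k$-Clique on $n$ vertices in time $\varphi(k)n^{o(k)}$, for any computable $\varphi$.

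**Theorem 2 (Time Lower Bound).** *Under rETH, no algorithm finds $\varepsilon$-optimal explanations with probability at least $2/3$ in time $\varphi(k)(d/\varepsilon)^{o(k)}$ for a computable $\varphi$. This holds even for $\sigma=0$ and classifiers given as circuits of size polynomial in $d$.*

*Proof.* Take a graph with $n\ge k$ vertices and $m\ge2$ edges, and let $M$ be the least power of two with $M\ge m$. Use one feature per vertex, together with $\log_2M$ blocks of $k+1$ features, as in the shielding construction of Koriche et al. (2026). The parities of the blocks encode an index $i\in[M]$. Set $g(\boldsymbol b)=b_j\oplus b_{j'}$ if the $i$th edge is $jj'$, and $g(\boldsymbol b)=0$ if $i>m$.

Let $S$ be the support of an explanation $\boldsymbol u$, and let $e(S)$ count the edges inside $S$. Given $\boldsymbol b_S$, the index is uniform and independent of the vertex features. An edge with an endpoint outside $S$ yields the value $1$ with probability $\frac12$. Hence $\mathsf R(\boldsymbol u)\ge(m-e(S))/(2M)$, with equality when $\boldsymbol u$ has equal weights on a set of vertices.

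For $\varepsilon=1/(4M)$, the support of an $\varepsilon$-optimal explanation therefore maximizes $e(S)$. This decides $k$-Clique, and $d/\varepsilon$ is polynomial in $n$. ∎

## 4 Dealing with the Thresholding Factor

Sparse regression is hard for arbitrary design matrices. By Lemma 1, however, (P2) only asks for the explanation closest to $\boldsymbol a/\sqrt{pq}$. The Euclidean projection of a vector onto the $k$-sparse vectors of a prescribed sum can be computed exactly in time $O(d\log d+k^2)$ (Kyrillidis et al., 2013; see Koriche et al., 2026, Lemma 6).

> **Algorithm 1 (Projection Explainer).**
> 1. Apply Lemma 3(i) to $(h\chi_j)_{j\in[d]}$ with $\zeta=\varepsilon/(6\sqrt{2k})$, obtaining an estimate $\tilde{\boldsymbol a}$ of $\boldsymbol a$.
> 2. Return the projection of $\tilde{\boldsymbol a}/\sqrt{pq}$ onto the set of explanations.

**Theorem 3 (Optimal Factor for Regression).** *For every model and every $\sigma$, Algorithm 1 uses $m=O(k\varepsilon^{-2}\log(2d/\delta))$ samples and $O(md)$ time. With probability at least $1-\delta$, its output satisfies*
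$$\mathsf F(\boldsymbol u)\le\mathsf F^*+\varepsilon\qquad\text{and}\qquad\mathsf R(\boldsymbol u)\le K(\mathsf F^*+\varepsilon).$$
*Conversely, for all $k$, $\sigma$ and $0<c<K$, some regression model has $\mathsf R^*>c\,\mathsf F^*$.*

*Proof.* Lemma 3(i) applies because $\mathbb E(h\chi_j)^2\le1$. Suppose that $\|\tilde{\boldsymbol a}-\boldsymbol a\|_\infty\le\zeta$. Let $\boldsymbol u^*$ minimize $\mathsf F$, and put $\boldsymbol v=\sqrt{pq}\,\boldsymbol u$ and $\boldsymbol v^*=\sqrt{pq}\,\boldsymbol u^*$. Expanding $\|\boldsymbol v-\tilde{\boldsymbol a}\|_2^2\le\|\boldsymbol v^*-\tilde{\boldsymbol a}\|_2^2$, and using that $\boldsymbol v-\boldsymbol v^*$ is $2k$-sparse, we get
$$\|\boldsymbol v-\boldsymbol a\|_2^2-\|\boldsymbol v^*-\boldsymbol a\|_2^2\le2(\tilde{\boldsymbol a}-\boldsymbol a)\cdot(\boldsymbol v-\boldsymbol v^*)\le\tfrac\varepsilon3\big(\|\boldsymbol v-\boldsymbol a\|_2+\|\boldsymbol v^*-\boldsymbol a\|_2\big).$$
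Hence $\|\boldsymbol v-\boldsymbol a\|_2\le\|\boldsymbol v^*-\boldsymbol a\|_2+\varepsilon/3$. Since $\|\boldsymbol v^*-\boldsymbol a\|_2^2\le\mathsf F^*\le1$, Lemma 1 gives $\mathsf F(\boldsymbol u)-\mathsf F^*\le2\varepsilon/3+\varepsilon^2/9\le\varepsilon$. The relevance bound follows from (2). The estimation step dominates the running time.

For the converse, let $f(\boldsymbol x)=1$ and $h(\boldsymbol b)=\frac1k\max\{1,b_1+\dots+b_k\}$ for $\boldsymbol b\ne\boldsymbol 0$. Equal weights on $[k]$ give $\mathsf F^*\le1/(Kk^2)$. Since $g\ge1/k^2$ away from $\boldsymbol 0$, we have $\mathsf R^*\ge(1-Kq^d)/k^2$. Take $d$ large. ∎

To compare this with (1), note that at the sample size required for (1), the uniform convergence bound of Koriche et al. (2026, proof of Theorem 2) gives $\mathsf F^*\le\widehat{\mathsf F}^*+\varepsilon/2$ with probability at least $1-\delta/2$. Algorithm 1 with parameters $\varepsilon/2$ and $\delta/2$ therefore achieves (1) with the thresholding factor replaced by $1$.

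## 5 Dealing with the Exponential Factor

The factor $K$ arises because all the error of a surrogate may lie on an event of probability $1/K$. For a classifier, we show that a much larger event is always available. In this section $f(\boldsymbol x)=1$ and $h=g$ is $\{0,1\}$-valued.

### 5.1 Nearly Linear Classifiers

For $T\subseteq[d]$, let $V(T)=W+\sum_{j\notin T}a_j^2$. Parseval's identity gives
$$\mathbb E\operatorname{Var}(h\mid\boldsymbol b_T)=\sum_{U\not\subseteq T}\hat h(U)^2\le V(T).\tag{3}$$
We look for a set $T$ with $V(T)$ not much above $\mathsf F^*$, and so small that $\boldsymbol b_T=\boldsymbol 0$ has probability close to $q$.

**Lemma 4 (Few Features Suffice).** *Let $\Phi\ge\mathsf F^*$ satisfy $0<\tau:=\Phi^{1/8}\le1/12$. Let $t=\min\{k,1+\lfloor\tau/p\rfloor\}$, and let $T$ index the $t$ largest values $|a_j|$. Then $V(T)\le(1+9\tau)\Phi$.*

*Proof.* If $t=k$, Lemma 1 gives $V(T)\le\mathsf F^*$. Otherwise $tp>\tau$. Number the features so that $|a_1|\ge|a_2|\ge\cdots$, and put
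$$\beta_j=a_j/\sqrt{pq}=\mathbb E[h\mid b_j=1]-\mathbb E[h\mid b_j=0].$$
Then $|a_j\chi_j|\le|\beta_j|\le1$. By independence, a partial sum $Y=\sum_{j\in I}a_j\chi_j$ of variance $\nu$ satisfies
$$\mathbb EY^4\le3\nu^2+\nu\max_{j\in I}\beta_j^2.\tag{4}$$
Since $\nu\le\operatorname{Var}h\le\frac14$, this is at most $2\nu$.

*Step 1: a coarse bound.* Let $Y$ and $Y'$ be the partial sums over odd and even indices, with variances $\nu\ge\nu'$. Put $P=\mu+Y+Y'$, so that $\|P-h\|_2^2=W\le\Phi$. Since $h^2=h$, we have $P^2-P=(P-h)(P+h-1)$. Moreover, $|P+h-1|\le1+|Y|+|Y'|$. As $Y$ and $Y'$ are independent and centered,
$$2\nu\nu'=\mathbb E[(P^2-P)YY']\le\sqrt\Phi\,\big\|(1+|Y|+|Y'|)YY'\big\|_2\le(1+2\sqrt2)\sqrt{\Phi\nu\nu'}.$$
Thus $\nu'\le\sqrt{\nu\nu'}\le2\sqrt\Phi$, and $\sum_{j\ge2}a_j^2\le2\nu'\le4\tau^4$.

*Step 2: bootstrapping.* Let $Z=\sum_{j>t}a_j\chi_j$ and $s=\mathbb EZ^2\le4\tau^4$. For $j>t$, Step 1 gives $a_j^2\le4\tau^4/t$, so $\beta_j^2\le4\tau^4/(tpq)\le8\tau^3$. By (4), $\mathbb EZ^4\le(12\tau^4+8\tau^3)s\le9\tau^3s$.

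Let $\bar h$ be the most likely value of $h$ given $\boldsymbol b_T$. By (3),
$$\mathbb P(h\ne\bar h)\le2\,\mathbb E\operatorname{Var}(h\mid\boldsymbol b_T)\le2(\Phi+s).$$
Since $Z$ is centered and independent of $\bar h$, Hölder's inequality yields
$$s=\mathbb E[(h-\bar h)Z]\le\big(2(\Phi+s)\big)^{3/4}(9\tau^3s)^{1/4}.$$
Hence $s\le72^{1/3}\tau(\Phi+s)\le5\tau(\Phi+s)$, which gives $s\le9\tau\Phi$. Finally, $V(T)=W+s$. ∎

### 5.2 A Short List of Explanations

Fixing the features of $T$ is not always enough, because $\boldsymbol x$ may be an exception within its own subcube.

**Example 2.** Let $\sigma=0$, $k\ge2$, and $h(\boldsymbol b)=1-b_1$ for $\boldsymbol b\ne\boldsymbol 0$. The explanation $-\boldsymbol e_1+\frac2{k-1}(\boldsymbol e_2+\dots+\boldsymbol e_k)$ shows that $\mathsf F^*\le1/(k-1)$. Yet fixing any $k$ features to their values in $\boldsymbol x$ leaves an error of at least $\frac12-o(1)$ as $d\to\infty$.

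We therefore use two families of explanations. Given an estimate $\tilde{\boldsymbol a}$, number the features so that $|\tilde a_1|\ge|\tilde a_2|\ge\cdots$, and define
$$\boldsymbol u^{(t)}=\frac{\boldsymbol e_1+\dots+\boldsymbol e_t}{t}\quad(1\le t\le k),\qquad\boldsymbol v^{(s)}=\frac{\boldsymbol e_2+\dots+\boldsymbol e_k-s\boldsymbol e_1}{k-1-s}\quad(1\le s\le k-2).$$
The first selects the event $\boldsymbol b_{[t]}=\boldsymbol 0$. With $B=b_2+\dots+b_k$, the second selects $\{\boldsymbol b_{[k]}=\boldsymbol 0\}\cup\{b_1=1,B=s\}$. The probabilities of these events are explicit. Let $\mathcal L$ consist of those explanations whose event has probability at least $1/(4k)$. It always contains $\boldsymbol u^{(1)}$.

**Lemma 5 (A Good Candidate).** *There is an absolute constant $C$ with the following property. If $\Phi\ge\mathsf F^*$ is positive and $\|\tilde{\boldsymbol a}-\boldsymbol a\|_\infty\le\Phi/\sqrt k$, then some member of $\mathcal L$ has relevance error at most $\Phi/q+C\Phi^{9/8}$.*

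*Proof.* Since $\mathsf R\le1$ and $C$ may be large, we can assume that $\tau=\Phi^{1/8}$ is below any fixed positive constant. Take $t$ and $T$ from Lemma 4, and keep the numbering given by $\tilde{\boldsymbol a}$.

Match each $j\in T\setminus[t]$ with a distinct $j'\in[t]\setminus T$. Then $|a_j|\le|a_{j'}|+2\Phi/\sqrt k$, so the triangle inequality gives $\sqrt{V([t])}\le\sqrt{V(T)}+2\Phi$. Therefore
$$V([t])\le(1+O(\tau))\Phi.\tag{5}$$
Also $q^t\ge q(1-(t-1)p)\ge q(1-\tau)\ge\frac14$, so $\boldsymbol u^{(t)}\in\mathcal L$. Let $\rho_0=\mathsf R(\boldsymbol u^{(t)})$. Keeping only the term $\boldsymbol b_{[t]}=\boldsymbol 0$ in (3), we obtain
$$\rho_0(1-\rho_0)\le(1+O(\tau))\Phi/q.$$
If $\rho_0\le\frac12$, this first gives $\rho_0=O(\Phi)$ and then $\rho_0\le(1+O(\tau))\Phi/q$, as required. Otherwise $\rho_0\ge1-O(\Phi)$, and we find a suitable $\boldsymbol v^{(s)}$.

*Step 1: the error is small when $b_1=1$.* By Lemma 1,
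$$p+\sqrt\Phi\ge\mu\ge q^t\rho_0\ge q-O(\tau).$$
Thus $q-p=O(\tau)$. In particular $p\ge\frac13>\tau$, so $t=1$. Let $\rho_1=\mathbb E[h\mid b_1=1]$. Since $p\le q$, we have $p\rho_1=\mu-q\rho_0=O(\sqrt\Phi)$. Also $p\rho_1(1-\rho_1)\le V(\{1\})$ by (3). With (5), these bounds give
$$\rho_1\le(1+O(\tau))\Phi/q.\tag{6}$$

*Step 2: the budget is large.* Let $\boldsymbol u^*$ minimize $\mathsf F$, and put $\boldsymbol\xi=\sqrt{pq}\,\boldsymbol u^*-a_1\boldsymbol e_1$. Since $a_1=\sqrt{pq}(\rho_1-\rho_0)<0$, the entries of $\boldsymbol\xi$ sum to at least $\sqrt{pq}\ge\sqrt2/3$. At most $k+1$ of them are nonzero, and Lemma 1 gives
$$\|\boldsymbol\xi\|_2\le\sqrt{\mathsf F^*}+\sqrt{V(\{1\})}=O(\sqrt\Phi).$$
By Cauchy–Schwarz, $1/k=O(\Phi)$. In particular, we may assume that $k$ exceeds any fixed constant.

*Step 3: averaging over levels.* Call $s$ *typical* if $\mathbb P(B=s)\ge1/k$. Since $p,q\le\frac23$ and $k$ is large, typical values lie in $[k-2]$. For each of them $\boldsymbol v^{(s)}\in\mathcal L$, because $p\ge\frac13$.

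By Chebyshev's inequality, the values farther than $k^{2/3}$ from $\mathbb EB$ have total mass $O(k^{-1/3})$. The other atypical values have total mass at most $(2k^{2/3}+1)/k$. So $B$ is typical with probability $1-O(k^{-1/3})\ge1-O(\tau)$. As $B$ is independent of $b_1$ and $h\ge0$, some typical $s$ satisfies
$$\mathbb E[h\mid b_1=1,B=s]\le(1+O(\tau))\rho_1.$$
The remaining part of the event selected by $\boldsymbol v^{(s)}$ has conditional probability at most $4kq^k=O(k^{-2})=O(\Phi^2)$. By (6), $\mathsf R(\boldsymbol v^{(s)})\le\Phi/q+O(\Phi^{9/8})$. ∎

> **Algorithm 2 (Classifier Explainer).** Let $\kappa=1/(4+2C)$.
> 1. Estimate $\boldsymbol a$ within $\kappa\varepsilon/\sqrt k$ by Lemma 3(i), with failure probability $\delta/2$.
> 2. Build $\mathcal L$ and select from it by Lemma 3(ii), with fresh samples and failure probability $\delta/2$.

**Theorem 4 (Constant Factor for Classification).** *For every classifier and every $\sigma$, Algorithm 2 uses $m=O(k\varepsilon^{-2}\log(2d/\delta))$ samples and $O(m(d+k^2))$ time. With probability at least $1-\delta$, its output satisfies*
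$$\mathsf R(\boldsymbol u)\le(1+e^{-\sigma})\,\mathsf F^*+C(\mathsf F^*)^{9/8}+\varepsilon\le(2+C)\,\mathsf F^*+\varepsilon.$$
*For no $k$ and $\sigma$ can the coefficient $1+e^{-\sigma}$ be lowered, whatever the value of $C$.*

*Proof.* The costs follow from Lemma 3 with $\beta=1/(4k)$ and $N\le2k$. Suppose that both steps succeed. Lemma 5 with $\Phi=\max\{\mathsf F^*,\kappa\varepsilon\}$ gives
$$\mathsf R(\boldsymbol u)\le\Phi/q+C\Phi^{9/8}+\varepsilon/2.$$
If $\Phi=\mathsf F^*$, the claim follows from $1/q=1+e^{-\sigma}$. Otherwise the right side is at most $(2+C)\kappa\varepsilon+\varepsilon/2=\varepsilon$.

For optimality, fix $\theta\in(0,1)$. Let $\phi=\mathbb 1[b_2+\dots+b_d\ge n_d]$, where $n_d\ge1$ is chosen so that $\mathbb E\phi\to\theta$ as $d\to\infty$, and let $h=\max\{b_1,\phi\}$. Then $\mathsf F^*\le\mathsf F(\boldsymbol e_1)=q\theta+o(1)$. By the central limit theorem, fixing $k$ bits changes the mean of $\phi$ by $o(1)$, so $\mathsf R^*\ge\theta-o(1)$. Let $d\to\infty$ and $\varepsilon\to0$, and then $\theta\to0$. ∎

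## 6 Dealing with Relevance Directly

By Example 1, even an exact minimizer of fidelity can miss a perfect explanation. We now drop the surrogate. Lemma 2 handles any fixed support, so what remains is to avoid searching through all $\binom dk$ supports.

### 6.1 From All Features to Influential Features

Let $\alpha=1/(2k)$. Draw a *center* $\boldsymbol y$ with independent Bernoulli($p$) entries and a *mask* $\boldsymbol r$ with independent Bernoulli($\alpha$) entries. Form $\boldsymbol b$ by copying $y_j$ when $r_j=0$ and drawing a fresh Bernoulli($p$) bit when $r_j=1$. Define
$$\psi_j=r_j\chi_j(\boldsymbol b)/\sqrt\alpha,\qquad Y_j(\boldsymbol y)=\mathbb E[g(\boldsymbol b)\psi_j\mid\boldsymbol y],\qquad I_j=\mathbb E\,Y_j(\boldsymbol y)^2.$$
We call $I_j$ the *influence* of feature $j$. Given $\boldsymbol y$, the variables $\psi_j$ are independent with mean $0$ and variance $1$. Bessel's inequality therefore gives
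$$\sum_jY_j(\boldsymbol y)^2\le1\quad\text{for every }\boldsymbol y.\tag{7}$$
Expanding $g$ and using $\mathbb E[\chi_i(\boldsymbol b)\mid\boldsymbol y]=(1-\alpha)\chi_i(\boldsymbol y)$, we find
$$Y_j(\boldsymbol y)=\sqrt\alpha\sum_{T\ni j}(1-\alpha)^{|T|-1}\hat g(T)\chi_{T\setminus\{j\}}(\boldsymbol y).$$
Since $(1-\alpha)^{k-1}\ge\frac12$, Parseval's identity yields
$$\sum_{T\ni j,\ |T|\le k}\hat g(T)^2\le8k\,I_j.\tag{8}$$

Features of small influence cannot simply be dropped. In Example 2, the explanations $\boldsymbol v^{(s)}$ use nearly irrelevant features to shape their hyperplane. Such features are, however, interchangeable. For $J\subseteq[d]$, let $J^+$ consist of $J$ and any $\min\{k,d-|J|\}$ further features.

**Lemma 6 (Replacement).** *Let $\eta=\varepsilon^2/(128k^2K)$. If $J$ contains every feature with $I_j\ge\eta$, then some explanation supported in $J^+$ is $\varepsilon/2$-optimal.*

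*Proof.* Let $\boldsymbol u$ be any explanation and let $S$ be its support. By (8),
$$\|g_S-g_{S\cap J}\|_2^2\le\sum_{j\in S\setminus J}\ \sum_{T\ni j,\ |T|\le k}\hat g(T)^2\le8k^2\eta.$$
The event $A_{\boldsymbol u}$ depends only on $\boldsymbol b_S$, so $\mathsf R(\boldsymbol u)=\mathbb E[g_S\mid A_{\boldsymbol u}]$. By Cauchy–Schwarz and (2),
$$\big|\mathsf R(\boldsymbol u)-\mathbb E[g_{S\cap J}\mid A_{\boldsymbol u}]\big|\le\sqrt{8k^2\eta K}=\varepsilon/4.\tag{9}$$

Now let $\boldsymbol u$ minimize $\mathsf R$. Obtain $\boldsymbol u'$ by moving its weights on $S\setminus J$ to distinct features of $J^+\setminus J$. This is an explanation, and its support meets $J$ in the same set $S\cap J$. Since the bits are independent and identically distributed, $(\boldsymbol b_{S\cap J},\boldsymbol u\cdot\boldsymbol b)$ and $(\boldsymbol b_{S\cap J},\boldsymbol u'\cdot\boldsymbol b)$ have the same law. The conditional expectation in (9) is thus the same for both explanations, and $\mathsf R(\boldsymbol u')\le\mathsf R(\boldsymbol u)+\varepsilon/2$. ∎

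### 6.2 Finding the Influential Features

Estimating influences within $\eta$ by plain averaging would take about $\eta^{-2}$ queries, which is quadratic in $K$. We can do better, because an influential feature has either a large value $|Y_j|$ at a few centers or a small one at many. We examine many centers coarsely and a few centers finely.

**Lemma 7 (Screening).** *Let $\eta\in(0,1]$ and $M=\eta^{-1}\log^2(2/\eta)$. With $O(M\log(2d))$ non-adaptive queries and $O(d)$ time per query, one can compute a set $J$ of size $O(M)$ that, with probability at least $\frac12$, contains every feature with $I_j\ge\eta$.*

*Proof.* A *trial at scale $i$* draws a center $\boldsymbol y$. It applies Lemma 3(i) to $(g(\boldsymbol b)\psi_j)_{j\in[d]}$ given $\boldsymbol y$, with accuracy $2^{-i/2}/4$ and failure probability $\frac12$. This takes $O(2^i\log(2d))$ queries. The trial then adds to $J$ the $\min\{d,2^{i+2}\}$ features whose estimates are largest in absolute value.

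Suppose that the estimates are accurate and that $Y_j(\boldsymbol y)^2\ge2^{-i}$. Any feature $j'$ ranked at least as high as $j$ has $|Y_{j'}(\boldsymbol y)|\ge2^{-i/2}/2$. By (7), there are at most $2^{i+2}$ such features, so $j$ is added. The trial therefore adds $j$ with probability at least $P_{ij}/2$, where $P_{ij}=\mathbb P(Y_j^2\ge2^{-i})$.

Let $L=\lceil\log_2(2/\eta)\rceil$. For $i=0,\dots,L$, run $n_i=\lceil2^{3-i}\eta^{-1}\ln(2/\eta)\rceil$ independent trials at scale $i$. Since $\sum_in_i2^i=O(M)$, the size of $J$ and the number of queries are as stated. No query depends on an earlier answer.

As $Y_j^2\le1$, we have pointwise
$$Y_j^2\le2^{-L}+2\sum_{i=0}^L2^{-i}\,\mathbb 1[Y_j^2\ge2^{-i}].$$
If $I_j\ge\eta$, taking expectations gives $\sum_i2^{-i}P_{ij}\ge\eta/4$. All trials then miss $j$ with probability at most $\exp(-\frac12\sum_in_iP_{ij})\le\eta/2$. By (7), at most $1/\eta$ features have $I_j\ge\eta$, and a union bound completes the proof. ∎

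### 6.3 The Relevance Explainer

> **Algorithm 3 (Relevance Explainer).**
> 1. Run the screening of Lemma 7 independently $\lceil\log_2(2/\delta)\rceil$ times, with $\eta=\varepsilon^2/(128k^2K)$.
> 2. For each resulting set $J$ and each $k$-subset of $J^+$, list the explanations of Lemma 2 on that subset.
> 3. Select from the combined list by Lemma 3(ii), with fresh samples, $\beta=1/K$ and failure probability $\delta/2$.

**Theorem 5 (Near-Optimal Relevance).** *For every model $f:\{-1,+1\}^d\to[-1,+1]$, every instance $\boldsymbol x$ and every $\sigma\ge0$, Algorithm 3 returns an explanation that, with probability at least $1-\delta$, satisfies*
$$\mathsf R(\boldsymbol u)\le\mathsf R^*+\varepsilon.$$
*It makes $O(Q)$ non-adaptive queries and runs in time $O(Qd)+(2^k/\varepsilon)^{O(k)}\log^2(2/\delta)$, where*
$$Q=\frac{k^2K}{\varepsilon^2}\,\log^2\frac{2kK}{\varepsilon}\,\log(2d)\,\log\frac2\delta .$$

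*Proof.* With probability at least $1-\delta/2$, one of the screenings succeeds. By Lemmas 6 and 2, the list then contains an $\varepsilon/2$-optimal explanation. By (2) and Lemma 3(ii), the selection loses at most another $\varepsilon/2$, except with probability $\delta/2$.

Step 1 takes $O(Q)$ queries and $O(Qd)$ time. Each set $J^+$ has size $(2kK/\varepsilon)^{O(1)}$. Since $K\le2^k$, the list has length at most $N=(2^k/\varepsilon)^{O(k)}\log(2/\delta)$. Using this bound, which is known in advance, Step 3 draws
$$m=O\big(K\varepsilon^{-2}(k^2+k\log(1/\varepsilon)+\log(2/\delta))\big)=O(Q)$$
samples. It takes time $O(md+Nkm)$, which is within the stated bound. ∎

Since $\mathsf R^*\le K\mathsf F^*$, Theorem 5 implies a relevance bound at least as strong as (1), and it remains informative when (1) is vacuous. To make the additive term in (1) equal to $\varepsilon$, the IHT analysis prescribes $\Omega(k^4K^2\varepsilon^{-2}\log d)$ samples. Algorithm 3 has a nearly linear dependence on $K$, which Theorem 1 shows to be necessary. For fixed $k$ and $\varepsilon$, and constant confidence, it runs in time $O(d\log d)$.

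## 7 Conclusion

We have determined how well relevance can be bounded by optimal fidelity. The best factor is $(1+e^{-\sigma})^k$ for regression. For classification it is bounded by an absolute constant, and it tends to $1+e^{-\sigma}$ as the fidelity error vanishes. Both factors are attained in polynomial time. In fixed-parameter time the surrogate can be avoided altogether, and $(1+e^{-\sigma})^k$ then governs the number of queries. Three questions remain.

**Running time.** Theorem 2 settles the order of the exponent of $1/\varepsilon$. It does not show that the factor $2^{O(k^2)}$ is needed when $\varepsilon$ is constant.

**Practical constants.** Our results are theoretical, and we report no experiments. The constant $C$ obtained from our proof is large, so Theorem 3 gives the better bound at small budgets unless $\mathsf F^*$ is very small. The best uniform factor for classifiers is not known.

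**Relevance together with fidelity.** Algorithms 2 and 3 choose weights for the event they select, and we claim no fidelity bound for their outputs. When weights are also read as feature attributions, one would like to minimize relevance under a constraint on fidelity.
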